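# Progressive distillation learns every two-layer network in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher's intermediate checkpoints can be more useful to a student than the fully trained teacher. For sparse parity, this has been explained by an implicit curriculum of low-degree monomials. We exhibit a teacher that provides an implicit curriculum on every task. It is a gated two-layer network with small initialization, whose gates and hidden weights are trained simultaneously by online SGD on an arbitrary distribution with Boolean inputs. Its neurons appear in its outputs one at a time, and very few ever appear. A student that shares its data stream can therefore reproduce every checkpoint from predictions alone, at a cost polylogarithmic in the teacher's width. With an exponentially wide teacher, the student runs in polynomial time and comes within $\epsilon$ of the best two-layer network with polynomially bounded weights. Under a standard pseudorandomness assumption, no polynomial-time student achieves this from the labels and the fully trained teacher.

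## 1. Introduction

In knowledge distillation, a small student is trained on the predictions of a large teacher. Better teachers do not always produce better students (Cho & Hariharan, 2019). One remedy is *progressive* or *online* distillation, in which the student follows the teacher's training run (Anil et al., 2018; Harutyunyan et al., 2023).

Anonymous (n.d.), the starting point of this paper, and Panigrahi et al. (2024) argue that the benefit is computational. A wide teacher searches for features in parallel, and its checkpoints reveal what it has found. They develop this explanation for sparse parity with uniform inputs, where checkpoints correlate with the variables in the support. A general task has no small support, and a general input distribution has no useful Fourier basis. This leaves open how much of a wide network's search can be passed on through its checkpoints.

We show that, for a suitable two-layer teacher, all of it can. Progressive distillation then solves agnostic, distribution-free learning of two-layer networks in polynomial time, while learning from the fully trained teacher remains cryptographically hard (Section 3). The teacher only minimizes its own loss, and its design does not depend on the task. The mechanism is a *single-neuron curriculum*: up to a negligible error, each checkpoint consists of neurons the student has already met and at most one new one (Section 4).

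**Related works.** The closest results are the parity analyses above and that of Gupta & Karmalkar (2025), who extract a curriculum for parity from the teacher's hidden layer. Their lower bounds are of statistical-query type. Our upper bound holds for every distribution, and our lower bound applies to every efficient student. Boix-Adserà (2024) distills juntas using queries, and decision trees under an assumption on the teacher's representation. Ghazi et al. (2026) show that distilling one fixed model that may perturb its answers is equivalent to agnostic learning.

Incremental learning from small initialization has been proved for diagonal linear networks (Pesme & Flammarion, 2023) and for ReLU networks on orthogonal data (Boursier et al., 2022; Town et al., 2026). Kunin et al. (2025) propose a general picture in which dormant neurons accumulate utility until they activate, and prove it for diagonal linear networks. We adopt that picture. For gated networks, we prove a quantitative form of it on arbitrary data and at exponential width.

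Several tools come from elsewhere. Our bound on the teacher's loss follows the mirror-descent view of squared weights in Chizat (2022). We separate neurons by resampling one coefficient, as in the isolation lemma (Mulmuley et al., 1987) and its use in smoothed analysis (Beier & Vöcking, 2006). Random rounding makes nearby runs coincide, as in Impagliazzo et al. (2022). The lower bound adapts a reduction of Daniely & Vardi (2021).

## 2. Setup

Examples $(x,y)$ come from an arbitrary distribution $\mathcal D$ with inputs in $\mathcal X=\{-1,0,1\}^n$. A constant coordinate can serve as a bias. The loss $\ell(z,y)\ge0$ is convex in $z$ and satisfies $\ell(0,y)\le1$. Its derivative $\ell'$ in $z$ is 1-Lipschitz and bounded by 1 in absolute value. The logistic and Huber losses qualify. We write $L(f)=\mathbb E\,\ell(f(x),y)$.

The activation is the sigmoid $\sigma(z)=\frac12+\frac1\pi\arctan z$. For $B\ge1$, our benchmark is
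$$\mathcal N_B=\Big\{x\mapsto\sum_i a_i\sigma(\langle u_i,x\rangle):\ \sum_i|a_i|\le B,\ \|u_i\|_\infty\le B\Big\},\qquad \mathrm{OPT}_B=\inf_{f\in\mathcal N_B}L(f).$$

**Teacher.** Each neuron has a fixed random coefficient $c_j$, a trainable gate $g_j$, and trainable hidden weights $w_j$:
$$f(x)=\sum_{j=1}^m\phi_j(x),\qquad \phi_j(x)=c_j\,g_j^2\,\sigma(\langle w_j,x\rangle).$$
Training is SGD with batch size one on $F=L(f)+\lambda\sum_jg_j^2$. At step $t$, the current network $f_t$ receives a fresh example $(x_t,y_t)$. Its error signal is stochastically rounded, as in low-precision training:
$$e_t=\tfrac1Q\big\lfloor -Q\,\ell'(f_t(x_t),y_t)+U_t\big\rfloor,\qquad U_t\sim\mathrm{Unif}[0,1). \tag{1}$$
The rounding is unbiased, and $|e_t|\le1$. All parameters are then updated at once:
$$g_j\leftarrow g_j\big(1+2\eta\,(e_tc_j\sigma(\langle w_j,x_t\rangle)-\lambda)\big),\qquad w_j\leftarrow w_j+\eta\, e_tc_jg_j^2\sigma'(\langle w_j,x_t\rangle)\,x_t. \tag{2}$$

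**Hyperparameters.** One integer $P\ge n$, larger than an absolute constant, sets all scales. We allow any width $m\le e^P$ and any integer $1\le Q\le P$. Training lasts $T$ steps, and
$$\lambda=P^{-1},\qquad \Lambda=P^{59},\qquad \eta=P^{-100},\qquad T=P^{160},\qquad \tau=P^{-180}.$$
Every gate starts at $e^{-\Lambda/2}$. Each $w_j$ starts uniformly on the grid $\mathcal W=(P^{-1}\mathbb Z\cap[-P,P])^n$. Each $c_j$ is a standard Gaussian $\gamma_j$ rounded to the nearest multiple of $P^{-61}$. All draws are independent. We have not optimized the exponents.

### 2.1. Distillation strategies

Students never see the teacher's weights or initialization. They may evaluate a checkpoint only on sampled inputs and on the input $0$. Each answer may have an adversarial additive error.

In *one-shot distillation*, the student has labeled examples and one fully trained checkpoint. To obtain this checkpoint, we continue the run for $M^4$ steps with no weight decay and step size $M^{-3}$, where $M$ is a large polynomial in $n$. We then take a uniformly random iterate of the continuation.

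In *progressive distillation*, the student shares the teacher's stream $(x_t,y_t,e_t)_{t<T}$ and may evaluate $f_0,\dots,f_T$ with error at most $\tau$. The signal $e_t$ is itself a coarse prediction. For the logistic loss with $y\in\{0,1\}$ and $Q=1$, it equals $y_t-\hat y_t$, where $\hat y_t$ is a hard label sampled from checkpoint $t$.

## 3. Progressive Distillation Makes Learning Tractable

**Theorem 3.1** (Informal version of Theorem B.9). *There is a student with running time $\mathrm{poly}(P)$ for which the first two statements hold on every distribution, with high probability.*

1. *For every width $m\le e^P$, it reproduces all the checkpoints $f_0,\dots,f_T$ with two-layer networks of width $\mathrm{poly}(P)$.*
2. *If $m=\lfloor e^P\rfloor$ and $P$ is a suitable polynomial in $nB/\epsilon$, its final loss is at most $\mathrm{OPT}_B+\epsilon$.*
3. *If local pseudorandom generators with polynomial stretch exist, no polynomial-time one-shot student has the guarantee in 2, even when $\mathrm{OPT}_B=0$.*

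**Which tasks are covered?** Suppose $y\in\{\pm1\}$ and $y\sum_ia_i\mathbf 1[\langle u_i,x\rangle\ge b_i]\ge1$ on the support. Here $\sum_i|a_i|\le s$, and the weights and thresholds are integers of magnitude at most $s$. Replacing each indicator by $\sigma(s(2\langle u_i,x\rangle-2b_i+1))$ changes it by at most $1/(\pi s)$, so the margin stays above $1/2$. After rescaling, the logistic loss satisfies $\mathrm{OPT}_B\le\epsilon$ with $B=O(s^2+s\log(1/\epsilon))$.

The same teacher and student therefore handle parities of any size, polynomial-size DNF formulas and decision trees, and intersections or majorities of halfspaces with polynomial weights. They also handle each class of the hierarchical parity task of Anonymous (n.d.). The input distribution is arbitrary in all these cases.

**Must the teacher be so large?** A student could simulate any polynomial-time teacher from the labels. Under the pseudorandomness assumption, the teacher must therefore spend superpolynomial resources. Ours spends them entirely on width, and uses polynomially many samples and steps.

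## 4. Mechanism: The Teacher Presents One Neuron at a Time

### 4.1. Single-neuron curriculum

While a gate is tiny, its neuron barely affects the output, and by (2) its hidden weights barely move. The logarithm of the gate accumulates the neuron's correlation with the error signal. We say that the neuron *wakes* when this accumulated score crosses a threshold. From then on it can move far and interact with the other awake neurons.

**Theorem 4.1** (Informal version of Theorem B.7). *On every distribution, with high probability, only $\mathrm{poly}(P)$ of the $m\le e^P$ neurons ever wake. When one wakes, all those still asleep are together negligible compared with it.*

The neurons that wake also form a winning ticket in the sense of Frankle & Carbin (2019). Trained alone from their initial values, with the same examples and rounding variables, they follow exactly the same trajectory.

### 4.2. Following the curriculum

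Neurons interact only through the scalar $e_t$. A student that knows a neuron's initial value can therefore follow it for the rest of training, however unstable the joint dynamics are. When its neurons no longer explain a checkpoint, the discrepancy is a single new neuron. Since initial values lie on a grid, that neuron can be identified exactly on the data, and errors do not compound.

**Algorithm 1** (Progressive student).

Start with the empty network $f_S$. Choose a basis $\mathcal B$ of $\mathrm{span}(x_0,\dots,x_{T-1})$ from among these inputs. For $t=0,\dots,T$:

1. Let $\Delta(x)$ be the observed value of $f_t(x)$ minus $f_S(x)$. If $|\Delta(0)|\ge P^{-172}$, add a neuron as follows.
   - (a) For $x\in\mathcal B$, let $z(x)$ be the multiple of $1/P$ in $[-P^2,P^2]$ for which $\sigma(z(x))$ is closest to $\Delta(x)/(2\Delta(0))$. Solve the linear system $\langle w,x\rangle=z(x)$, $x\in\mathcal B$.
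   - (b) Define $h(c)=\log|c|-\Lambda+4\eta\sum_{s<t}(e_s\,c\,\sigma(\langle w,x_s\rangle)-\lambda)$. Among multiples $c$ of $P^{-61}$ with $0<|c|\le P$ and the sign of $\Delta(0)$, choose the one with $h(c)$ closest to $\log|2\Delta(0)|$.
   - (c) Create a neuron with coefficient $c$, gate $e^{-\Lambda/2}$ and weights $w$. Apply the updates (2) of steps $0,\dots,t-1$ to it, and add it to $f_S$.
2. Record $f_{S,t}=f_S$. If $t<T$, update every student neuron by (2) with $(x_t,e_t)$.

### 4.3. Why the neurons separate

Until neuron $j$ wakes, the rest of the run behaves as if it were absent. Given the rest of the run, it wakes by time $t$ exactly when $|\gamma_j|$ exceeds a threshold. A Gaussian is much more likely to exceed a threshold than to miss it narrowly. This bounds the expected number of near ties by the number of neurons that *wake*, avoiding a union bound over the exponential width.

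To count those neurons, we split them by the speed at which they cross the threshold. A fast crossing forces the loss to decrease, so there are few fast crossings. A slow crossing requires $|\gamma_j|$ to lie in a set of small measure, so slow crossings make up at most half of the total in expectation.

**Remark 4.2.** These are polynomial-time guarantees, and their exponents are far from practical. The proofs use the gates, the smooth activation, the rounding in (1) and the shared stream. They do not cover an ungated ReLU teacher or a student trained only by SGD from random initialization. The lower bound concerns the fully trained teacher, and does not rule out every single early-stopped checkpoint.

## 5. Conclusion

An implicit curriculum does not require any special structure in the task. For gated two-layer teachers, small initialization and random coefficients are enough to produce one, and it transfers the outcome of an exponentially wide search to a polynomial-time student. It remains open whether the shared stream can be replaced by independent samples, and whether deeper teachers behave similarly.

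## References

Anil, R., et al. Large scale distributed neural network training through online distillation. ICLR, 2018.

Anonymous. Progressive distillation improves feature learning via implicit curriculum. Manuscript, n.d.

Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

Birnbaum, Z. W. An inequality for Mill's ratio. Ann. Math. Statist., 1942.

Boix-Adserà, E. Towards a theory of model distillation. arXiv:2403.09053, 2024.

Boursier, E., Pillaud-Vivien, L., and Flammarion, N. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.

Chizat, L. Sparse optimization on measures with over-parameterized gradient descent. Math. Program., 2022.

Cho, J. H. and Hariharan, B. On the efficacy of knowledge distillation. ICCV, 2019.

Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. COLT, 2021.

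Frankle, J. and Carbin, M. The lottery ticket hypothesis. ICLR, 2019.

Ghazi, B., Manurangsi, P., and Steinke, T. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912, 2026.

Gupta, S. and Karmalkar, S. Efficient knowledge distillation via curriculum extraction. arXiv:2503.17494, 2025.

Harutyunyan, H., et al. Supervision complexity and its role in knowledge distillation. ICLR, 2023.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. STOC, 2022.

Kunin, D., et al. Alternating gradient flows: A theory of feature learning in two-layer neural networks. NeurIPS, 2025.

Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. Combinatorica, 1987.

Panigrahi, A., Liu, B., Malladi, S., Risteski, A., and Goel, S. Progressive distillation induces an implicit curriculum. arXiv:2410.05464, 2024.

Pesme, S. and Flammarion, N. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

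Town, J., Boursier, E., Lewis, B., Englert, M., and Lazić, R. Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097, 2026.

## A. Additional background

**Local pseudorandom generators.** Only the lower bound uses the following assumption.

**Assumption A.1** (Daniely & Vardi, 2021). For every $s>1$ there are a constant $d$ and a predicate $\Pi:\{0,1\}^d\to\{0,1\}$ with the following property. Draw a uniform secret $z\in\{0,1\}^p$ and $p^s$ independent uniform tuples $(i_1,\dots,i_d)$ of distinct indices in $[p]$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $\Pi(z_{i_1},\dots,z_{i_d})$ from uniform bits with advantage above $1/3$.

**Gaussian tails.** Let $\xi=|\gamma|$ for a standard Gaussian $\gamma$, and let $\psi$ be its density, which is decreasing. The Mills ratio bound (Birnbaum, 1942) gives the first inequality below. Integrating it gives the second. For $u,\beta\ge0$,
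$$\psi(u)\le(u+1)\Pr[\xi\ge u],\qquad \Pr[u-\beta\le\xi<u]\le\big(e^{\beta(u+1)}-1\big)\Pr[\xi\ge u]. \tag{3}$$

## B. Formalization of Sections 3 and 4

**Notations.**

- $H=\eta T=P^{60}$, $\ \delta=P^{-170}$, $\ K=P^{24}$, and $\Lambda_1=\Lambda+\log\delta\ge0.9\Lambda$.
- At time $t$, neuron $j$ has parameters $g_{j,t},w_{j,t}$ and output $\phi_{j,t}$. The vector of all trainable parameters is $\theta_t$, and $V_t=\sum_jg_{j,t}^2$.
- $a\pm b$ denotes a number within $b$ of $a$.

We use $0<\sigma<1$ and $|\sigma'|,|\sigma''|\le1$ throughout. Suppose $|c_j|\le P$, and step $s$ has size $\eta_s\le1/(8P)$ and weight decay $\lambda_s\in[0,1]$. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$,
$$\log g_{j,s+1}^2-\log g_{j,s}^2=4\eta_s\big(e_sc_j\sigma(\langle w_{j,s},x_s\rangle)-\lambda_s\big)\pm32\eta_s^2P^2. \tag{4}$$

### B.1. Lower bound for learning from labels

The Huber loss equals $(z-y)^2/2$ when $|z-y|\le1$, and $|z-y|-1/2$ otherwise. Polynomial-time learners must output predictors that can be evaluated in polynomial time.

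**Lemma B.1** (Adapted from Daniely & Vardi, 2021). *Suppose Assumption A.1 holds. For every integer $a\ge1$ there are constants $d,B$ and distributions $\mathcal D_z$, indexed by $z\in\{0,1\}^p$ and of dimension $n=dp$, with these properties.*

1. *A network in $\mathcal N_B$ with integer hidden weights computes the labels exactly. The support contains $0$, and each of its points has mass at least $n^{-d}/2$.*
2. *Take any polynomial-time learner that uses at most $n^a$ examples. For infinitely many $n$, there is a $z$ on which its Huber loss exceeds $1/100$ with probability at least $1/3$.*

*Proof.* Take $d,\Pi$ for $s=a+1$. With probability $1/2$, the example is $(0,0)$. Otherwise, $x$ encodes a random tuple in $d$ one-hot blocks, and $y=\Pi(z_{i_1},\dots,z_{i_d})$.

For $b\in\{0,1\}^d$, the count $N_b(x)=|\{l:z_{i_l}=b_l\}|$ is linear in $x$. So is the sum $S(x)$ of the first block, which equals 1 on the nonzero inputs. As $R\to\infty$, the matrix $[\sigma(R(2k-2i+1))]_{k,i=0}^d$ tends to a triangular matrix with unit diagonal. It is therefore invertible for some integer $R=R(d)$.

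On the nonzero inputs, $\mathbf 1[N_b=d]$ is thus a linear combination of the neurons $\sigma(R(2N_b-(2i-1)S))$, $0\le i\le d$. Sum over $b\in\Pi^{-1}(1)$. Then correct the value at $0$ with a multiple of $\sigma(S(x))-2\sigma(1)\sigma(0)$, which vanishes on the rest of the support. All weights are bounded in terms of $d$. This proves 1.

If 2 fails, the learner reaches loss $1/100$ with probability at least $2/3$ for all large $n$ and all $z$. A distinguisher runs it on examples built from the challenge and thresholds its predictor at $1/2$. It accepts if there are fewer than $p/4$ mistakes on $p$ unused tuples. This takes at most $n^a+p\le p^{a+1}$ tuples.

Each mistake costs loss at least $1/8$, so loss $1/100$ implies error at most $0.16$ on the nonzero inputs. Pseudorandom bits are accepted with probability at least $2/3-o(1)$, and uniform bits with probability $o(1)$. This contradicts the assumption. ∎

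### B.2. Descent analysis for the teacher

**Lemma B.2.** *Fix an initialization with all $|c_j|\le P$. With probability at least $1-P^{-7}$, for all $s\le t\le T$,*
$$V_t\le2P,\qquad F(\theta_t)\le F(\theta_s)+3P^{-10},\qquad \eta\sum_{u<T}\|\nabla F(\theta_u)\|^2\le2,$$
$$\|\theta_t-\theta_s\|\le\eta\sum_{s\le u<t}\|\nabla F(\theta_u)\|+2P^{-10}.$$

*Proof.* On the convex set $\Omega=\{V\le4P\}$,
$$\|\nabla_\theta f(x)\|^2\le4P^2V+nP^2V^2\le32P^5.$$
The Hessian of $f(x)$ has one block per neuron, each of norm at most $2P+4P^2+4P^3\le5P^3$. Hence, on $\Omega$, the output $f(x)$ is $P^3$-Lipschitz in $\theta$, stochastic gradients have norm at most $P^3$, and $\nabla F$ is $P^6$-Lipschitz. These bounds do not depend on $m$.

Write the stochastic gradient as $\nabla F(\theta_u)+\zeta_u$. Stop at the first time that $V>3P$; the stopped run stays in $\Omega$. Since $\eta^2T=P^{-40}$, the stopped martingales $\eta\sum\zeta_u$ and $\eta\sum\langle\nabla F(\theta_u),\zeta_u\rangle$ have second moments at most $P^{-34}$ and $P^{-28}$. By Doob's inequality, both stay below $P^{-10}$ in norm with probability at least $1-P^{-7}$.

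On that event, smoothness gives, up to the stopping time,
$$F(\theta_t)+\eta\sum_{s\le u<t}\|\nabla F(\theta_u)\|^2\le F(\theta_s)+2P^{-10}+P^{-28}.$$
Also $F(\theta_0)\le1+(P+1)me^{-\Lambda}$. So $F\le2$ and $V\le2/\lambda=2P$, and the run never stops. All four claims follow. ∎

### B.3. Neurons wake one at a time

We define a *masked run* with the same initialization, examples and variables $U_t$. It keeps a set $J_t$ of awake neurons, with $J_0=\emptyset$, and outputs $\bar f_t=\sum_{j\in J_t}\phi_{j,t}$. Its signal $\bar e_t$ is given by (1) with $\bar f_t$ in place of $f_t$. All neurons, awake or not, are updated by (2) using $\bar e_t$.

Define the correlation, *speed* and *score* of neuron $j$ by
$$r_{j,t}=\mathbb E_{x,y}\big[-\ell'(\bar f_t(x),y)\,\sigma(\langle w_{j,0},x\rangle)\big],\qquad v_{j,t}=\gamma_jr_{j,t}-\lambda,\qquad Z_{j,t}=4\eta\sum_{s<t}v_{j,s}.$$
Neuron $j$ *wakes* at $t_j=\min\{t\le T:Z_{j,t}\ge\Lambda_1\}$, where $\min\emptyset=\infty$, and $J_t=\{j:t_j\le t\}$. Scores at time $t$ depend only on earlier outputs, so the run is well defined. In this subsection, parameters refer to the masked run.

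We use three further terms.

- Neuron $j$ is *early* if $t_j\le T$ and $|J_{t_j}|\le K$. The number $N$ of early neurons is always at most $K$.
- Neuron $j$ is *warm at $t$* if $t<t_j$ and $\max_{s\le t}Z_{j,s}\ge\Lambda_1-P^7$.
- Neuron $j$ *collides* if it is warm at some $t\le T$ with $|J_t|<K$, and either $t=T$ or another neuron wakes at $t+1$.

Consider the following events.

- $E_1$: all $|\gamma_j|\le P$. Then all $|c_j|\le P$, and scores change by at most $8\eta P$ per step.
- $E_2$: $\big|\eta\sum_{s<t}(\bar e_s\sigma(\langle w_{j,0},x_s\rangle)-r_{j,s})\big|\le P^{-10}$ for all $j$ and all $t\le T$.
- $E_3$: for each $t<T$, every output within $3P\delta$ of $\bar f_t(x_t)$ gives the same signal $\bar e_t$ in (1).
- $E_4$: no neuron collides.
- $E_5$: the conclusions of Lemma B.2 hold for the real run.

The Gaussian tail bound gives $\Pr[E_1^c]\le2me^{-P^2/2}$. The sums in $E_2$ are martingales with increments at most $2\eta$, so the maximal Azuma inequality gives $\Pr[E_2^c]\le2me^{-P^{20}/8}$. Since $U_t$ is independent of $(\bar f_t,x_t,y_t)$, we have $\Pr[E_3^c]\le6TQP\delta\le6P^{-8}$.

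**Lemma B.3** (Sleeping neurons). *On $E_1\cap E_2$, for all $t\le\min(t_j,T)$ and $x\in\mathcal X$, we have $g_{j,t}^2\le2\delta$ and $|\langle w_{j,t}-w_{j,0},x\rangle|\le P^{-107}$. Moreover,*
$$\log g_{j,t}^2=-\Lambda+4\eta\sum_{s<t}\big(\bar e_sc_j\sigma(\langle w_{j,0},x_s\rangle)-\lambda\big)\pm P^{-37}, \tag{5}$$
*and $\log g_{j,t}^2=-\Lambda+Z_{j,t}\pm\frac12$.*

*Proof.* Induct on $t$. The bound on earlier gates limits the drift to $2\delta nPH\le P^{-107}$. Summing (4) then gives (5), with error at most $32P^{-38}+4HP\cdot P^{-107}$.

Replacing the sum in (5) by $Z_{j,t}$ costs at most $4P^{-9}$ by $E_2$, plus $4H|c_j-\gamma_j|\le2/P$. Finally, $Z_{j,t}\le\Lambda_1+8\eta P$, so $g_{j,t}^2\le2\delta$. ∎

Now fix $j$, let $\xi=|\gamma_j|$, and let $\mathcal G$ be generated by all the other randomness, including the sign of $\gamma_j$. Thus $\xi$ is independent of $\mathcal G$. The masked run with neuron $j$ deleted is $\mathcal G$-measurable, and we mark its quantities by primes. Define
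$$A_t=4\eta\,\mathrm{sign}(\gamma_j)\sum_{s<t}r'_{j,s},\qquad u_t=\min_{s\le t:\,A_s>0}\frac{\Lambda_1+4\eta\lambda s}{A_s},\qquad T'=\max\{t\le T:|J'_t|<K\}.$$

**Claim B.4.** *For $t\le\min(t_j,T)$, we have $J_t\setminus\{j\}=J'_t$ and $Z_{j,t}=\xi A_t-4\eta\lambda t$. Consequently, $t_j\le t$ if and only if $\xi\ge u_t$, and $j$ is early if and only if $\xi\ge u_{T'}$.*

*Proof.* Before $t_j$, neuron $j$ is absent from the masked output. By induction, the two runs have the same outputs and signals at all times before $t_j$. These determine all scores up to and including time $t_j$, which gives the first two statements. Finally, $j$ is early exactly when $t_j\le T$ and $|J'_{t_j}|<K$, that is, when $t_j\le T'$. ∎

**Lemma B.5** (Isolation). $\Pr[E_1\setminus E_4]\le5P^{-2}$.

*Proof.* Fix $j$ and condition on $\mathcal G$. By Claim B.4, a collision of $j$ can occur only at a time $t\le T'$ such that $t=T$ or $J'_{t+1}\ne J'_t$. These times are $\mathcal G$-measurable. There are at most $K$ of them, because they have distinct values of $|J'_t|<K$.

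Suppose $\xi\le P$ and $j$ is warm at such a time $t$. For some $s\le t$ we have $\xi A_s-4\eta\lambda s\ge\Lambda_1-P^7$, so $A_s\ge(\Lambda_1-P^7)/P$. With $\beta=2P^{-51}$, it follows that $(\xi+\beta)A_s-4\eta\lambda s\ge\Lambda_1$. Since $j$ is not awake at $t$,
$$u_t-\beta\le\xi<u_t\le P+1.$$
By (3), this has conditional probability at most
$$5P^{-50}\Pr[\xi\ge u_t\mid\mathcal G]\le5P^{-50}\Pr[j\text{ is early}\mid\mathcal G].$$
Sum over the at most $K$ times, take expectations, and sum over $j$. The result is at most $5P^{-50}K\,\mathbb EN\le5P^{-50}K^2=5P^{-2}$. ∎

Let $E=E_1\cap\dots\cap E_5$, so that $\Pr[E^c]\le6P^{-2}$. Let $T^*$ be the first time with $|J_t|\ge K$, or $T$ if there is none. On $E$, the following three facts hold.

**(i) Waking times are separated.** Suppose $|J_t|<K$ and $j$ is warm at $t$. It stays warm until the last time $t'\le T$ with $J_{t'}=J_t$. Since it does not collide, $t'<T$ and $j$ is the only neuron that wakes at $t'+1$. In particular, at most one neuron is warm at $t$.

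Every neuron is warm one step before it wakes. So neurons wake one at a time up to $T^*$, and the early neurons are exactly those of $J_{T^*}$. If $j$ is early, every other sleeping neuron has score below $\Lambda_1-P^7$ at time $t_j-1$. The next waking time is therefore at least $t_j-1+P^6/(8\eta)$.

**(ii) The remaining neurons are negligible.** Let $t\le T^*$, and consider the neurons with $t_j\ge t$. Leave out the one that is warm at $t-1$, if there is one. The others have $Z_{j,t}\le\Lambda_1-P^7+1$. By Lemma B.3, their outputs have total absolute value at most $mP\delta e^{2-P^7}\le\tau$. The neuron left out contributes at most $2P\delta$.

**(iii) The masked run is the real run.** By (ii), adding any set of sleeping neurons to $\bar f_t$ changes it by at most $3P\delta$. By $E_3$ and induction, the real and masked runs have the same parameters up to time $T^*$, and the same signals before it. The same holds for the real run of any subnetwork that contains $J_{T^*}$.

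### B.4. Few neurons wake

**Lemma B.6.** $\mathbb EN\le24P^{23}$.

*Proof.* Call an early neuron *fast* if $v_{j,t_j-1}\ge P^{-4}$, and *slow* otherwise.

*Slow neurons.* Fix $j$ and condition on $\mathcal G$. If $\xi\le P$ and $j$ is slow with $t_j=t$, then
$$\Lambda_1\le\xi A_t-4\eta\lambda t<\Lambda_1+4\eta P^{-4}\qquad\text{and}\qquad A_t\ge\Lambda_1/P.$$
This confines $\xi$ to a $\mathcal G$-measurable interval of length at most $4\eta P^{-3}/\Lambda_1$. The total length over all $t$ is at most $4HP^{-3}/\Lambda_1\le5P^{-2}$.

We also need $u_{T'}\le\xi\le P$. By (3), the density of $\xi$ on this range is at most $(P+1)\Pr[j\text{ is early}\mid\mathcal G]$. Since $5(P+1)P^{-2}\le\frac12$, summing over $j$ shows that the expected number of slow neurons is at most
$$\tfrac12\mathbb EN+m\Pr[\xi>P]\le\tfrac12\mathbb EN+1.$$

*Fast neurons.* Work on $E$. Let $j$ be a fast neuron other than the last early one. Put $s_0=t_j-1$ and $I_j=[s_0,\,t_j+P^5/\eta]$. By (i), these windows are disjoint and end before $T^*$, so the real and masked runs agree on them. We claim that
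$$\|\theta_s-\theta_{s_0}\|>P^{-9}\quad\text{for some }s\in I_j. \tag{6}$$

Suppose not. The Lipschitz bound in the proof of Lemma B.2, together with (ii), gives $|\bar f_s-\bar f_{s_0}|\le P^{-6}+6P\delta\le2P^{-6}$ on the window. Hence $v_{j,s}\ge P^{-4}-2P^{-5}$ there. Also,
$$|\langle w_{j,s}-w_{j,0},x\rangle|\le\sqrt n\,P^{-9}+P^{-107}\le P^{-8}.$$
Sum (4) over the $P^5/\eta$ steps that start at $t_j$. The errors from the drift of $w_j$, from $E_2$, from rounding $\gamma_j$, and from (4) total at most
$$4P^{-2}+8P^{-9}+2P^{-56}+32P^{-38}\le1.$$
So $\log g_j^2$ increases by at least $4P^5(P^{-4}-2P^{-5})-1\ge3P$. By Lemma B.3, $g_{j,t_j}^2\ge\delta/2$. The squared gate therefore reaches $\delta e^{3P}/2>2P$, which contradicts $V\le2P$. This proves (6).

By (6) and Lemma B.2, $\eta\sum_{u\in I_j}\|\nabla F(\theta_u)\|\ge P^{-9}/2$. Cauchy–Schwarz gives
$$\eta\sum_{u\in I_j}\|\nabla F(\theta_u)\|^2\ge P^{-23}/5.$$
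The total over all windows is at most 2. On $E$ there are thus at most $10P^{23}+1$ fast neurons. Off $E$ there are at most $K$.

Combining the two cases, $\mathbb EN\le\frac12\mathbb EN+10P^{23}+2+6KP^{-2}$, which proves the lemma. ∎

**Theorem B.7** (Single-neuron curriculum). *For every $\mathcal D$ and every $m\le e^P$, the real run has the following properties with probability at least $1-25/P$. The conclusions of Lemma B.2 hold. There are $k<P^{24}$ neurons, relabeled $1,\dots,k$, and times $0<t_1<\dots<t_k\le T$ such that, for all $x\in\mathcal X$ and $i\le k$:*

1. *$\sum_{j>i}|\phi_{j,t}(x)|\le\tau$ for $t\le t_i$, and $\sum_{j>k}|\phi_{j,t}(x)|\le\tau$ for $t\le T$.*
2. *For $t\le t_i$, we have $g_{i,t}^2\le2\delta$ and $|\langle w_{i,t}-w_{i,0},x\rangle|\le P^{-107}$, and (5) holds for neuron $i$ with the real signals $e_s$.*
3. *$|\phi_{i,t_i}(0)|\ge\delta/(20P)$.*
4. *Trained alone with the same $(x_t,y_t,U_t)$, neurons $1,\dots,k$ follow the same trajectory.*

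*Proof.* By Lemma B.6 and Markov's inequality, $E\cap\{N<K\}$ has probability at least $1-25/P$. On this event, (i) gives $T^*=T$ and $|J_T|<K$. List $J_T$ in order of waking.

Items 2 and 4 follow from (iii) and Lemma B.3. Item 1 follows from (ii), because by (i) only the next neuron to wake can be warm. For item 3, the inequality $4H|\gamma_i|\ge Z_{i,t_i}\ge0.9\Lambda$ gives $|c_i|\ge1/(5P)$. Combine this with $g_{i,t_i}^2\ge\delta/2$ and $\sigma(0)=1/2$. ∎

### B.5. The teacher's loss

Call an initialization *rich* if all $|c_j|\le P$ and, for every $u\in\mathcal W$ and every sign $\varsigma$, at least $e^{P/3}$ neurons have $w_{j,0}=u$ and $\varsigma c_j\ge1$.

Suppose $m=\lfloor e^P\rfloor$ and $P\ge6n\log P$. Then $|\mathcal W|\le e^{P/2}$, so each of these groups has expected size at least $e^{P/2}/7$. By Chernoff and union bounds, the initialization is rich with probability at least $1-1/P$.

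The next lemma allows a general schedule, so that it also covers the fully trained teacher.

**Lemma B.8.** *Start from a rich initialization. Run (2) for $R$ steps with decays $\lambda_t\in[0,1]$ and step sizes satisfying $\sum_t\eta_t^2\le2P^{-40}$. Put $H_R=\sum_t\eta_t$. Let $f^*\in\mathcal N_B$ have hidden weights in $\mathcal W$, and define $X_t=e_t(f^*(x_t)-f_t(x_t))+\lambda_tV_t$. On every sample path,*
$$\sum_t\eta_tX_t\le B\Big(\frac\Lambda2+\sum_t\eta_t\lambda_t+\log(1+V_R)+e^{-P/4}H_R\sum_t\eta_tV_t\Big)+1+4P^2\sum_t\eta_t^2V_t. \tag{7}$$
*Moreover, $\mathbb E[X_t\mid\text{past}]\ge L(f_t)+\lambda_tV_t-L(f^*)$.*

*Proof.* Fix $(u,\varsigma)$. Some neuron $j$ in its group satisfies $\sum_t\eta_tg_{j,t}^2\le e^{-P/3}\sum_t\eta_tV_t$. By (2), its preactivations never move by more than $D=e^{-P/4}\sum_t\eta_tV_t$. Summing (4) for this neuron gives
$$\log(1+V_R)\ge-\Lambda+4|c_j|\Big(\varsigma\sum_t\eta_te_t\sigma(\langle u,x_t\rangle)-H_RD\Big)-4\sum_t\eta_t\lambda_t-1.$$
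Since $|c_j|\ge1$ and both signs occur, $|\sum_t\eta_te_t\sigma(\langle u,x_t\rangle)|$ is at most the expression in parentheses in (7). Summing over the neurons of $f^*$ bounds the terms $e_tf^*(x_t)$.

Squaring the gate update and summing over neurons gives
$$V_{t+1}\le V_t+4\eta_t\big(e_tf_t(x_t)-\lambda_tV_t\big)+16\eta_t^2P^2V_t. \tag{8}$$
Telescoping, with $V_0\le1$ and $V_R\ge0$, bounds the remaining terms. The last claim follows from unbiased rounding and convexity of $\ell$. ∎

### B.6. Guarantees for the student

**Theorem B.9** (Progressive versus one-shot distillation). *There is an absolute constant $C$ such that the following hold.*

1. *Algorithm 1 runs in time $\mathrm{poly}(P)$. For every $\mathcal D$ and every $m\le e^P$, with probability at least $1-26/P$, it creates fewer than $P^{24}$ neurons and*
$$\Pr_{x\sim\mathcal D}\Big[\max_{t\le T}|f_{S,t}(x)-f_t(x)|>3P\delta\Big]\le P^{-158}.$$
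2. *Let $\epsilon\in(0,1)$, $P\ge C(nB/\epsilon)^2$ and $m=\lfloor e^P\rfloor$. For every $\mathcal D$, with probability at least $1-\epsilon$,*
$$L(f_{S,T})\le\mathrm{OPT}_B+\epsilon.$$
3. *Suppose Assumption A.1 holds. Use the Huber loss, $P=n^3$ and $m=\lfloor e^P\rfloor$. Take any one-shot student that runs in time $n^a$ and receives teacher outputs with error up to $n^{-a}$, for an integer $a\ge1$. There are constants $B,b$ such that, with $M=n^b$ and for infinitely many $n$, some distribution with $\mathrm{OPT}_B=0$ and some admissible choice of errors make its loss exceed $1/100$ with probability at least $1/4$.*

*Proof.* **Reproducing the checkpoints.** Work on the event of Theorem B.7, and let $\mathcal S$ be the span of the stream inputs. Call a student neuron a *copy* of teacher neuron $i$ if it starts with the same coefficient and gate, and its initial weights differ from $w_{i,0}$ by a vector orthogonal to $\mathcal S$. Update (2) preserves this relation. In exact arithmetic, a copy therefore agrees with $\phi_{i,t}$ on $\mathcal S$ at all times.

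Polynomial precision is enough. For fixed $(x_t,e_t)$, the update of one neuron is $(1+6\eta P^3)$-Lipschitz on $\{g^2\le4P\}$, by the Hessian bound in the proof of Lemma B.2. Numerical errors thus grow by a factor of at most $e^{6P^{63}}$. With $P^{64}$ fractional bits, all the copies together have output error below $\tau$. The student halts if its gates leave $\{V\le4P\}$, which does not happen on our event. Its running time is then always polynomial.

We show by induction on $t$ that the student adds copies of neurons $1,2,\dots$ in order, adds the $i$th by time $t_i$, and adds nothing else. Let $i$ be the least index with $t\le t_i$. Suppose there is no such index, or neuron $i$ has already been copied. Then item 1 of Theorem B.7 gives $|\Delta(0)|\le3\tau$, and nothing is added. Otherwise,
$$\Delta(x)=\phi_{i,t}(x)\pm3\tau\qquad\text{for }x\in\mathcal B\cup\{0\}.$$
By item 3, the test $|\Delta(0)|\ge P^{-172}$ succeeds by time $t_i$. It remains to check that, whenever it succeeds, the new neuron is a copy of neuron $i$.

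For step (a), we have $2\Delta(0)=c_ig_{i,t}^2\pm6\tau$. Together with item 2, this gives
$$\frac{\Delta(x)}{2\Delta(0)}=\sigma(\langle w_{i,0},x\rangle)\pm5P^{-8}.$$
The number $\langle w_{i,0},x\rangle$ is a multiple of $1/P$ in $[-P^2,P^2]$. The values of $\sigma$ at distinct such multiples differ by at least $1/(\pi P(1+P^4))\ge P^{-6}$. Hence $z(x)=\langle w_{i,0},x\rangle$ exactly, and $w-w_{i,0}$ is orthogonal to $\mathcal S$.

For step (b), $\Delta(0)$ has the sign of $c_i$, and (5) gives $h(c_i)=\log|2\Delta(0)|\pm5P^{-8}$. Put $A=4\eta\sum_{s<t}e_s\sigma(\langle w,x_s\rangle)$. Since $h(c_i)\ge-173\log P$, we have $c_iA\ge\Lambda/2$, and so $\mathrm{sign}(c_i)A\ge P^{58}/2$. As $|c|$ increases, $h$ therefore increases by at least $P^{-3}/2$ between consecutive candidates. Step (b) returns $c_i$ exactly, which completes the induction.

At any time, the neurons not yet copied contribute at most $2P\delta+\tau$. Thus $|f_{S,t}-f_t|\le3P\delta$ on $\mathcal S\cap\mathcal X$. Among $T+1$ vectors in $\mathbb R^n$, at most $n$ lie outside the span of the others. By exchangeability, $\mathbb E\Pr_x[x\notin\mathcal S]\le n/(T+1)$. Markov's inequality gives $\Pr_x[x\notin\mathcal S]\le P^{-158}$ with probability at least $1-1/P$. This proves 1.

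**Loss under progressive distillation.** Increasing $B$ to an integer only lowers $\mathrm{OPT}_B$, so assume $B$ is an integer. For large $C$, we have $B\le P$ and $P\ge6n\log P$. Round the hidden weights of a nearly optimal network to $\mathcal W$. This gives $f^*\in\mathcal N_B$ with $L(f^*)\le\mathrm{OPT}_B+nB/P$.

Assume that the initialization is rich and that the event used in part 1 holds. Since $V_t\le2P$ and $\lambda H=\Lambda$, the right side of (7) with $R=T$ is at most $2B\Lambda$.

Stop the martingale $\eta\sum_t(X_t-\mathbb E[X_t\mid\text{past}])$ when $V_t>2P$. Before that time $|X_t|\le3P^2$, so its second moment is at most $9P^{-36}$. Its final value is therefore at most 1 in magnitude, except with probability $9P^{-36}$. By Lemmas B.2 and B.8,
$$L(f_T)\le F(\theta_T)\le\frac1T\sum_{t<T}F(\theta_t)+3P^{-10}\le L(f^*)+\frac{2B\Lambda+1}{H}+3P^{-10}\le L(f^*)+\frac{3B}P.$$
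Both $f_T$ and $f_{S,T}$ are bounded by $3P^2$, so part 1 gives $L(f_{S,T})\le L(f_T)+1/P$. The excess loss is at most $(nB+3B+1)/P\le\epsilon$, and the failure probability is at most $28/P\le\epsilon$. This proves 2.

**One-shot distillation.** Take $d,B$ and $\mathcal D_z$ from Lemma B.1, and let $f^*$ be the network that computes the labels. Set $b=180+d+2a$, so that $M\ge H$. Condition on a rich initialization, and apply Lemma B.8 to the whole run, including its continuation. Here $\sum_t\eta_t^2=P^{-40}+M^{-2}$ and $H_R\le2M$.

By convexity, $\mathbb E[e_tf_t(x_t)\mid\text{past}]\le L(0)-L(f_t)\le1$. So (8) gives $\mathbb EV_t\le10H$ for $t\le T$, and $\mathbb EV_t\le20M$ throughout. For large $n$, the expectation of the right side of (7) is at most
$$B\big(\tfrac32\Lambda+\log(1+20M)+80M^3e^{-P/4}\big)+1+40P^{22}+80P^2/M\le2B\Lambda.$$
Since $L(f^*)=0$, the fully trained checkpoint has expected loss at most $2B\Lambda/M$.

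If this checkpoint differs from the label by more than $n^{-a}$ anywhere on the support, its loss is at least $n^{-d-2a}/4$. Since $\Lambda=n^{177}$, Markov's inequality bounds the probability of this by $8Bn^{-3}$. With probability $1-o(1)$, it is therefore admissible to answer every query with the true label, including the query at $0$.

With these answers, the student is a polynomial-time learner that uses only labeled examples. By Lemma B.1, for infinitely many $n$ and some $z$, its loss exceeds $1/100$ with probability at least $1/3-o(1)\ge1/4$. ∎
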